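# Bayes-Competitive Sketches with Local Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch estimates the volumes of $n$ keys from a small number of shared counters. Its accuracy can be raised by using a prior on the volumes, by designing the counters for that prior, and by decoding all counters jointly. We show that, for a broad class of priors, these three advantages together are worth only a constant factor and $O(\log^3 n)$ additional counters.

The result concerns squared error and independent volumes from a *regular* prior, whose log-magnitude has a single-peaked density that is not too narrow. Pareto, log-normal and gamma priors are examples. We construct one prior-free linear sketch with $O(m+\log^3 n)$ counters, assuming fully random hashing. With probability $1-\epsilon$, and up to a numerical-precision term, its error is at most $1+\epsilon$ times that of any given $m$-counter linear sketch with any estimator. The constants depend only on $\epsilon$ and the width of the peak. A query reads $O(\log^3 n)$ counters, and all keys are decoded in near-linear total time. The main ingredient is a lower bound for arbitrary noiseless linear sketches that holds under each regular prior itself.

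## 1 INTRODUCTION

Per-key volume estimation is a basic task in the analysis of data streams. When one counter per key is too expensive, sketches such as the Count Sketch [3] and the Count-Min Sketch [5] let many keys share each counter.

Da Dalt, Scherrer and Perrig [6] distinguish *local* sketches, which answer a query from a few counters, from *global* sketches [10, 19], which reconstruct all volumes together. Global sketches are typically more accurate and much more expensive to query. Their experiments show that a local Bayesian estimator with a trained prior can close much of this gap, although very heavy tails remain difficult. Their proofs, which use no informative prior, give bounds comparable to those of the Count Sketch.

This leaves the underlying question open. How accurate can *any* linear sketch be under a given prior, and how much of that accuracy is lost if queries are local and the prior is unknown? Worst-case lower bounds do not answer it, because they concern specially constructed inputs. A sketch tailored to a Pareto prior, for instance, has exact real counters and might cancel the light keys instead of treating them as noise.

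We answer the question for regular priors (Definition 2), up to a constant factor and $O(\log^3 n)$ additional counters. The contributions are as follows:

- **A lower bound for each regular prior:** We bound the error of every linear sketch by an explicit functional of the prior (Theorem 3). No noise is added to the volumes or the counters.
- **A prior-free local sketch:** The *Staircase Sketch* (SC-Sketch) has an error bound for every input, which adapts to the histogram of that input (Theorem 2).
- **Bayesian optimality:** For regular priors, the two bounds match (Theorem 1). For arbitrary inputs, the condition in Theorem 2 is still necessary, up to constants, for sketches that tolerate a random perturbation of the input (Theorem 4).

## 2 BACKGROUND

### 2.1 Problem Definition

The key set $\{1,\dots,n\}$ is known, as in [6]. Each stream item adds a real number to the volume $a_f$ of some key $f$. A *linear sketch with $m$ counters* stores $Aa$, where $A\in\mathbb R^{m\times n}$ is chosen independently of $a$. An *estimator* $\tilde a$ is any measurable, possibly randomized function of $(A,Aa)$. Its *error* is $\|\tilde a-a\|^2$, in the Euclidean norm.

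Memory is measured in real-valued counters and time in arithmetic operations. Hash functions are fully random and are not charged to the memory. We write $\log$ for $\log_2$. Differential entropy $h$ and mutual information $I$ are in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a *budget* $1\le M\le n$, we set
$$L=\log(2n/M),\qquad \nu=M/L .$$

### 2.2 Guarantees of Previous Approaches

Sparse-recovery sketches approach the error of the best $k$-term approximation with $O(k\log(n/k))$ counters [9]. This is optimal in the worst case [7, 16], and the dependence on large approximation factors is also understood [17]. Zipfian inputs have been analyzed for the Count and Count-Min Sketches [1].

For i.i.d. priors, Wu and Verdú [21] identify the measurement rate at which the error vanishes. Spatial coupling attains this rate efficiently when the prior is known [8, 14]. The asymptotic Bayes error is known for Gaussian matrices [18], but this does not bound other matrices.

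The closest result is due to Jalal, Karmalkar, Dimakis and Price [11]. They show that Gaussian measurements with posterior sampling compete with every matrix, for every bounded prior, including non-product priors. Their estimator is global and needs the prior or an approximation to it. Their comparison requires measurement noise and loses a factor logarithmic in the signal-to-noise ratio, so it gives no bound for exact counters.

## 3 DATA STRUCTURE AND ALGORITHMS

### 3.1 Data Structure

The SC-Sketch has a budget $M$ with $\log^3(2n)\le M\le n$, and an accuracy $\epsilon\in(0,1)$. If $n\le CM/\epsilon^2$, it keeps one counter per key. Otherwise, let $d$ be the power of two in $[L,2L)$, and set
$$s=\lceil\log 2n\rceil,\qquad w=\lfloor M/(L^2\log 2n)\rfloor,\qquad R=\lceil CsL/\epsilon\rceil .$$
Note that $wds=\Theta(\nu)$.

Each key is hashed uniformly to one of $w$ *blocks* and to a *position* $\operatorname{pos}(f)\in\{1,\dots,d\}$. Its scaled volume is $\bar a_f=8^{-\operatorname{pos}(f)}a_f$. For a vector $z$, let $z^{\ge y}$ be $z$ with all keys at positions below $y$ set to zero. Each block stores the following for its own keys:

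- For each *level* $y\in\{1-d,\dots,d\}$, the vector $V_y=\Phi_y\bar a^{\ge y}$. Here $\Phi_y$ has $R$ rows of independent random signs.
- The total volume of the block.
- $O(\epsilon^{-2}\log n)$ *validation counters*, which are independent random signed sums of the volumes.

Another $O(\log n)$ random signed sums over all keys provide a number $U$ with $\|a\|\le U\le2\|a\|$ with high probability.

The design draws on spatial coupling [8, 14], geometric power allocation [12], and the use of blocks for locality [15].

### 3.2 Algorithms

*3.2.1 Data Structure Update.* An item adds the appropriate multiple of its volume to each counter of its block and to the global counters.

*3.2.2 Decoding at a Given Resolution.* An integer $\tau$ partitions $\mathbb Z$ into consecutive *groups*
$$I_g=\{\tau+1+g\}\quad(g<0),\qquad I_g=\{\tau+2^g,\dots,\tau+2^{g+1}-1\}\quad(g\ge0),$$
of sizes $k_g=\max\{1,2^g\}$. A key belongs to the group that contains its position.

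For a power of eight $r\le U$, the procedure Decode$(r)$ runs the following variant of iterative hard thresholding [2] on one block.

1. Set $z=0$ and $\tau=1-d$. Let $\theta$ be the least power of eight that is at least $8^dU$.
2. Put $\eta_g=8^{-g}\theta$. For all keys simultaneously, with $g$ the group of $f$, compute
$$u_f=z_f+\frac1{Rk_{g-1}}\sum_{y\in I_{g-1}}\big[\Phi_y^{\mathsf T}(V_y-\Phi_yz^{\ge y})\big]_f .$$
Set $z_f=u_f$ if $|u_f|>\eta_g/2$, and $z_f=0$ otherwise.
3. Stop if $\tau=d-1$. Otherwise divide $\theta$ by $8$. If now $\theta<8^{-\tau-1}r$, increase $\tau$ by one. Return to step 2.

While $\tau=1-d$, all keys lie in a single group of size $d$. For larger $\tau$, we have $\theta=8^{-\tau-1}r$.

*3.2.3 Query.* A query has a precision parameter $1\le q\le n$. It returns $0$ if $U=0$. Otherwise, let $r_{\min}$ be the largest power of eight below $2^{-q}Un^{-C}$. The query runs Decode$(r)$ on the block of the key, for every power of eight $r\in[r_{\min},U]$.

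Every iterate $z$, including $z=0$, yields a candidate $(8^{\operatorname{pos}(f)}z_f)_f$. Each candidate is shifted by the constant that makes its sum equal to the block total. As in the CCA-Sketch [6], this correction divides a volume by a cardinality. The estimate $\hat a$ on the block is the shifted candidate that fits the validation counters best in the Euclidean norm.

## 4 BAYESIAN OPTIMALITY

### 4.1 Resolutions and Priors

The first definition describes the inputs that the SC-Sketch resolves.

**Definition 1.** For $r>0$, let
$$N_a(r,t)=\sum_{f:\,|a_f|\le2^tr}\min\{1,a_f^2/r^2\}.$$
The resolution $r$ is *$M$-admissible* for $a$ if $N_a(r,t)\le\nu\min\{t,L\}$ for all integers $t\ge1$.

Thus the first $t$ octaves above $r$ may hold about $\nu t$ keys, up to $M$ keys in total.

**Definition 2.** Let $\omega\in(0,1]$. A prior $P$, with sample $X$, is *$\omega$-regular* if, conditionally on $X\ne0$:

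- the sign of $X$ is independent of $|X|$;
- $\log|X|$ has a bounded density whose superlevel sets are intervals;
- this density is at least half its supremum on an interval of length $\omega$.

The prior may be one-sided, have an atom at zero, have no finite moments, and depend on $n$. Pareto, log-normal, gamma, Weibull, centered Gaussian and Student priors are regular, with $\omega$ depending only on the shape parameter. Some continuity assumption is unavoidable, since one real counter can store any bounded integer vector.

### 4.2 Main Result

**Theorem 1.** *For $\epsilon,\omega\in(0,1]$ there is a constant $K$ with the following property. For all $n$, $m$ and $1\le q\le n$, there is an SC-Sketch with at most $K(m+\log^3 2n)$ counters, whose updates and queries access at most $K\log^3 2n$ counters. Let the volumes be i.i.d. from any $\omega$-regular prior. Let $\tilde a$ be any estimator based on any $m$-counter linear sketch, where both may depend on the prior. Then, with probability at least $1-\epsilon$,*
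$$\|\hat a-a\|^2\le(1+\epsilon)\,\|\tilde a-a\|^2+2^{-q}\|a\|^2 .$$

The proof is in Section 5.3. It compares both errors with the quantities defined next.

### 4.3 Constructing the Error Formula

Let $P$ be $\omega$-regular with $n\,\mathbb P[X\ne0]>M$. Let $\lambda(t)\,dt$ be the expected number of keys with $\log|a_f|\in dt$. Define $\beta>0$ by $n\,\mathbb P[|X|>\beta]=M$, and define the *cutoff* $\alpha$ by
$$\log\alpha=\begin{cases}\sup\{t:\lambda(t)\ge4\nu\}&\text{if }\lambda(\log\beta)\ge4\nu,\\ \log\beta&\text{otherwise.}\end{cases}$$
Write $X'=X\mathbb 1\{|X|\le\alpha\}$, and define $a'_f$ in the same way. Set
$$D=n\operatorname{Var}X',\qquad T=n\,\mathbb EX'^2,\qquad \Delta=T+M\beta^2 .$$
Up to a small multiple of $\Delta$, we will show that no sketch with far fewer than $M$ counters has error below $D$, while the SC-Sketch reaches $D$ with $O(M)$ counters.

Let $J=\lceil\log(\alpha/\beta)\rceil$. For $1\le j\le J$, *octave $j$* consists of the magnitudes in $(2^{j-1}\beta,2^j\beta]\cap(\beta,\alpha]$. Let $\lambda_j$ be the supremum of $\lambda$ over the logarithms of these magnitudes.

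**Lemma 1.** *Suppose $L\ge4$.*

1. *$\alpha^2\le\beta^2\sqrt{2n/M}$ and $\nu\alpha^2\le\Delta$.*
2. *$\sum_{j=1}^J4^j\beta^2\lambda_j\le C\Delta/\omega$.*
3. *$D\ge c\omega^2T$.*
4. *There is a measure $Q\le P$ of mass $M/(16n)$ that is a mixture of uniform laws on intervals of length $\ell=\omega\beta/2$.*

*Proof.* (1) We have $\lambda\ge4\nu$ on $[\log\beta,\log\alpha)$, so $4\nu\log(\alpha/\beta)\le M$. This is the first claim. If $\alpha\ge2\beta$, the magnitudes in $[\alpha/2,\alpha]$ give $T\ge\nu\alpha^2$. Otherwise $\nu\alpha^2\le M\beta^2$.

(2) The set $\{\lambda\ge\lambda(t)/2\}$ is an interval of length at least $\omega$ that contains $t$. Hence $\lambda(t)\le(2/\omega)\int_{t-1}^{t+1}\lambda$. If $J\ge1$, then $\lambda<4\nu$ above $\log\alpha$, and the sum is at most
$$\frac C\omega\int_{-\infty}^{\log\alpha+1}4^t\lambda(t)\,dt\le\frac C\omega\,(T+16\nu\alpha^2).$$

(3) Let $\lambda^-=\min\{\lambda,\frac12\sup\lambda\}$, so that $\lambda^-\ge\lambda/2$. The function $\lambda^-$ is the integral of the indicators of its superlevel sets, which are intervals of length at least $\omega$. Cut these intervals into pieces with lengths in $[\omega,2\omega]$, and split by sign. This writes a part of $P$, carrying at least half of $\mathbb EX'^2$, as a mixture of log-uniform laws.

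Each component satisfies $\operatorname{Var}X'\ge c\omega^2\,\mathbb EX'^2$. Indeed, either $X'=0$ with probability at least $1/2$, or with probability at least $1/2$ it is log-uniform over a range of between $\omega/2$ and $2$ octaves. The law of total variance gives the claim.

(4) Take the superlevel intervals of $\lambda^-$ that meet $(\log\beta,\infty)$, and intersect them with $(\log\beta-\omega,\infty)$. They still have length at least $\omega$, and their total mass is at least $M/2$. Cut them as in (3). Each resulting law dominates one quarter of a uniform law on an interval of length at least $\beta(1-2^{-\omega})\ge\ell$. At least half of that interval can be tiled by intervals of length $\ell$. Finally, scale the measure down to the stated mass. □

## 5 THEORETICAL ANALYSIS

### 5.1 SC-Sketch Analysis

**Theorem 2.** *Let $\log^3(2n)\le M\le n$ and $1\le q\le n$. The SC-Sketch has $O(\epsilon^{-2}M)$ counters, and each update or query accesses $O(\epsilon^{-2}L^2\log n)$ of them. For every $a\in\mathbb R^n$ and every $M$-admissible $r$, with probability at least $1-1/n$,*
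$$\|\hat a-a\|^2\le\min_{\mu}\sum_{|a_f|\le r}(a_f-\mu)^2+\epsilon\nu r^2+4^{-q}\|a\|^2. \tag{1}$$

*Proof.* The counter bounds follow from Section 3.1. We may assume $n>CM/\epsilon^2$ and $a\ne0$. It suffices to prove (1) with $C\epsilon$ in place of $\epsilon$.

Round $r$ down to a power of eight. This only decreases the right side of (1), and now $N_a(r,t)\le64\nu\min\{t,L\}$. The set $H=\{f:|a_f|>r/4\}$ has $O(M)$ elements.

Each event below fails with probability at most $n^{-C}$. There are polynomially many of them, since it suffices to consider the powers of eight $\theta\in[2^{-q}n^{-C}\|a\|,\,n^C\|a\|]$, and $\theta$ and $r$ determine $\tau$. We first treat the case $r_{\min}\le r\le U$.

**Hashing.** By Chernoff bounds, each position of each block holds at most $Cs4^L$ keys, of which at most $CsL$ lie in $H$. We claim that, for each block, iteration and group,
$$\sum_{f\text{ in group }g,\ |\bar a_f|\le\eta_g}\bar a_f^2\le C_1sk_g\eta_g^2 . \tag{2}$$
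Every $p\in I_g$ satisfies $p\ge\tau+1+g$, and therefore
$$8^{-p}r\le\eta_g. \tag{3}$$
After division by $\eta_g^2$, the left side of (2) is a sum of independent $[0,1]$-valued terms. Summing a geometric series over the positions and using (3), the term of key $f$ has mean at most $\frac2{wd}\min\{1,a_f^2/r^2\}$.

If $\theta=8^{-\tau-1}r$, the term vanishes unless $|a_f|\le8^{2k_g}r$. The total mean is then at most $2N_a(r,6k_g)/(wd)=O(sk_g)$. Otherwise the only occupied group has $k_g=d\ge L$, and the total mean is $O(M/(wd))=O(sk_g)$. A Chernoff bound gives (2).

**Signs.** Put $K_1=\sqrt{C_1+1}$ and $\delta=\sqrt\epsilon/(1000K_1)$. Fix the hashing, a block, $\tau$, and occupied groups $g$ and $g'=g-1+i$ with $i\ge0$. Define
$$E_gv=\frac1{k_{g-1}}\sum_{y\in I_{g-1}}\big(\Phi_y^{\mathsf T}\Phi_y/R-\mathrm{Id}\big)v^{\ge y}.$$
Let $v_1$ be supported on group $g$, with at most $sk_g$ nonzero entries outside $H$. Let $v_2$ be supported on group $g'$ and agree there with a multiple of $\bar a$, except on $H$ and on at most $3sk_{g'}$ other keys. We claim that all such pairs satisfy
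$$|\langle v_1,E_gv_2\rangle|\le\delta2^i\|v_1\|\|v_2\|. \tag{4}$$

For fixed unit vectors, the inner product is an average of $Rk_{g-1}$ independent centered variables of bounded subexponential norm. By Bernstein's inequality [20], its absolute value exceeds $\delta2^{i-1}$ with probability at most $2\exp(-cRk_{g-1}\delta^22^i)$.

Both vectors range over unions of at most $e^{\kappa}$ subspaces of dimension at most $\kappa$, where $\kappa=CsL2^ik_{g-1}$. A union bound over $1/4$-nets of their unit spheres proves (4), provided the constant in $R$ is large enough.

**Induction.** We show that after each execution of step 2, in every group $g$:

- (a) the restriction of $\bar a-z$ has norm at most $K_1\sqrt{sk_g}\,\eta_g$;
- (b) $z$ has at most $sk_g$ nonzero entries outside $H$.

Step 3 divides the thresholds by $8$, and the new group $g$ lies within the old groups $g$ and $g+1$. So before step 2, (a) holds with $10K_1$ in place of $K_1$, and (b) holds with $3sk_g$. These weaker bounds also hold initially, because the first threshold is at least $U$.

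On group $g$, the vector $e=u-\bar a$ equals $E_g(\bar a-z)$, and $E_g$ annihilates the groups below $g-1$. Let $\Gamma$ be a set of keys in group $g$ with $|\Gamma\setminus H|\le sk_g$. By (4),
$$\|e_\Gamma\|\le\sum_{i\ge0}\delta2^i\cdot10K_1\sqrt{sk_g2^i}\;8^{1-i}\eta_g\le\tfrac18\sqrt{\epsilon sk_g}\,\eta_g. \tag{5}$$
By (3), a key outside $H$ that survives the thresholding has $|e_f|>\eta_g/4$. If there were $sk_g$ such keys, they would violate (5). This proves (b).

Now let $\Gamma$ consist of the keys of the group that survive or lie in $H$. A surviving key has error $|e_f|$. A discarded key with $|\bar a_f|>\eta_g$ lies in $H$ and has error $|\bar a_f|\le2|e_f|$. The other discarded keys are covered by (2). The squared error is thus at most $4\|e_\Gamma\|^2+C_1sk_g\eta_g^2$, which proves (a).

**Output.** In the last iteration, each position $p$ is its own group and has threshold $8^{-p}r$. Let $a^*$ be the resulting unshifted candidate over all blocks. Put $F=\{f:|a_f|\le r\}$ and $\Gamma=H\cup\operatorname{supp}a^*$, so that $|\Gamma|=O(M)$. Keys outside $\Gamma$ lie in $F$ and have $a_f^*=0$. The preceding case distinction and (5) give
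$$\|(a-a^*)_\Gamma\|^2\le\|a_{\Gamma\cap F}\|^2+C\epsilon\nu r^2.$$
Let $\mu$ be the mean of $a_F$. Since $\|a_F\|^2\le C\nu r^2$ and $|F|\ge n/2$, we have $|\Gamma|\mu^2\le C\epsilon^2\nu r^2$. By Cauchy–Schwarz,
$$\|a-a^*-\mu\mathbf 1\|^2\le\sum_{f\in F}(a_f-\mu)^2+C\epsilon\nu r^2 .$$
The query uses the optimal shift in each block, so it does at least as well.

The validation counters are independent of the polynomially many candidates. By the Johnson–Lindenstrauss lemma, selecting a candidate multiplies the error by at most $1+\epsilon$. As the bound above is $O(\nu r^2)$, this proves (1).

Two cases remain. If $r>U$, the shifted zero candidate suffices. If $r<r_{\min}$, the iterations of Decode$(r_{\min})$ with $\tau=1-d$ are also the first iterations of Decode$(r)$. At the last of them, (a) bounds the total error by $n^{O(1)}r_{\min}^2\le\frac124^{-q}\|a\|^2$. □

*5.1.1 Comparison to Sparse Recovery.* Let $T_k>0$ be the squared norm of $a$ without its $k$ largest entries, and put $r^2=2T_k/\nu$. If $k\le\epsilon\nu/2$, then $r$ is admissible, and the first two terms of (1) are at most $(1+3\epsilon)T_k$. For constant $\epsilon$, this is the guarantee of [9].

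The same $r$ is also admissible for $k\le\nu t/2$, for any $1\le t\le L$, if the $k$ largest entries exceed $2^tr$. Compared with $k\log(n/k)$, the sketch then saves a factor of order $t$ in counters. It does so without knowing $t$ and without increasing the approximation factor.

*5.1.2 Time Complexity.* A query performs $O((q+\log n)^2)$ iterations, each costing $\operatorname{poly}(\log n,1/\epsilon)$ per key of the block. All keys are therefore decoded in time $n\cdot\operatorname{poly}(q,\log n,1/\epsilon)$. An isolated query needs the list of keys in its block and pays for all $O((n/M)L^2\log n)$ of them.

### 5.2 Analysis of Arbitrary Linear Sketches

The lower bound uses two standard arguments.

**Lemma 2.** *Let $u$ be uniform on a box in $\mathbb R^k$ with all sides at least $\ell$. Any estimator based on at most $k/2$ linear measurements of $u$ has error at least $ck\ell^2$ with probability at least $1-2^{-k}$.*

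*Proof.* Rescale to the unit cube. Its projection onto the row space is a zonotope, whose volume is a sum of at most $2^k$ minors of absolute value at most one. Each fiber has dimension between $k/2$ and $k$. Within a fiber, the points with error below $ck$ lie in a ball of volume at most $(4\pi ec)^{k/4}$. Apply Fubini's theorem with $c$ small. □

**Lemma 3.** *Let $\xi$ have independent centered entries with $|\xi_f|\le1$ and $\mathbb E\xi_f^2\le p\le1$. For any $Y$, any function $v=v(Y)$ and any $\zeta>0$,*
$$\mathbb E\big(\langle\xi,v\rangle-\zeta\|v\|^2\big)_+\le\frac{2\,(I(\xi;Y)+1)}{\zeta\ln(e/p)} .$$

*Proof.* Put $l=\ln(e/p)$. Then $\ln\mathbb Ee^{t\xi_f}\le2t^2/l$. For $|t|\le l/2$, this follows from the bound $pt^2e^{|t|}$, and otherwise from the bound $|t|$.

Let $\varphi=\frac{\zeta l}2(\langle\xi,v\rangle-\zeta\|v\|^2)_+$. If $\xi$ and $Y$ were independent, we would thus have $\mathbb Ee^\varphi\le2$. The Donsker–Varadhan inequality gives $\mathbb E\varphi\le I(\xi;Y)+\ln2$. □

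**Theorem 3.** *For $\delta,\omega\in(0,1]$ there is a constant $K_0$ with the following property. Let $M\ge K_0\max\{m,\log2n\}$ and $n\ge K_0M$. Let the volumes be i.i.d. from an $\omega$-regular prior with $n\,\mathbb P[X\ne0]>M$. Then every estimator based on an $m$-counter linear sketch satisfies, with probability at least $1-\delta$,*
$$\|\tilde a-a\|^2\ge\max\{D-\delta\Delta,\;c\omega^2\Delta\}.$$

The idea is that the keys between $\beta$ and $\alpha$ contain a scale-invariant population. Adding one octave to such a population is the same as doubling all its volumes, which adds only one bit per counter. Locating the keys of that octave would require about $M$ bits.

*Proof.* Condition on the randomness of the sketch and the estimator, and let $A_f$ denote the columns of $A$. Fix $\gamma\in(0,1/2)$. We write $o(1)$ for quantities that tend to zero as $K_0\to\infty$, uniformly for fixed $\gamma$ and $\omega$. In particular, $m/M$, $M/n$ and $1/\nu$ are $o(1)$.

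**Step 1: Extracting noise from the prior.** With $Q$ from Lemma 1, write
$$P=\gamma Q+P_{\rm head}+P_{\rm free},$$
where the last two measures are supported on $|x|>\alpha$ and $|x|\le\alpha$, respectively. Each key is accordingly a *noise*, *head* or *free* key. A noise key has volume equal to a center plus an independent $u_f$, uniform on $[-\ell/2,\ell/2]$.

We adapt a leverage-score argument from [4]. Let $\Sigma$ be the sum of $A_fA_f^{\mathsf T}$ over the noise keys, and let $\Sigma_{-f}$ omit key $f$. Call $f$ *exposed* if $A_fA_f^{\mathsf T}\not\preceq\Sigma_{-f}$. This event is independent of the type and volume of $f$.

An exposed noise key has $A_f^{\mathsf T}\Sigma^+A_f>1/2$, and these numbers sum to at most $m$ over the noise keys. Hence
$$\frac{\gamma M}{16n}\sum_f\mathbb P[f\text{ exposed}]\le2m,$$
so the expected number of exposed keys is $o(n)$.

Let $F$ be the set of free keys that are not exposed. Reveal all types, all centers, and the volumes of all non-noise keys outside $F$. Steps 2 to 4 are conditional on this information.

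The entries of $a_F$ are i.i.d. with a law $\rho$ that satisfies $P/2\le\rho\le2P$ on $[-\alpha,\alpha]$. Restrict to the range of $\Sigma$, of dimension $k\le m$, and change coordinates so that $\Sigma=\mathrm{Id}$. Then $\|A_f\|\le1$ for $f\in F$, and the remaining observation is
$$Y=Aa_F+B,\qquad B=\sum_{f\text{ noise}}u_fA_f .$$
If $k=0$, all information bounds below are trivial.

The Zamir–Feder inequality [22] states that a matrix with $k$ orthonormal rows maps i.i.d. variables of entropy $h_0$ to a vector of entropy at least $kh_0$. Thus $h(B)\ge k\ln\ell$.

Suppose that $B$ is independent of $(a_F,\xi,Y')$, and that the covariance of $Aa_F-Y'$ has trace at most $\sigma^2$. Then $I(\xi;Y\mid Y')\le h(Y-Y')-h(B)$. The Gaussian maximum-entropy bound gives
$$I(\xi;Y)\le I(\xi;Y')+\Psi(\sigma^2),\qquad\Psi(\sigma^2)=\frac m2\ln\Big(2+\frac{18\sigma^2}{m\ell^2}\Big). \tag{6}$$

**Step 2: Poisson representation.** Let $\pi=\rho(|x|>\beta)\le2M/n$. For $f\in F$, draw $b_f$ from $\rho$ conditioned on $|x|\le\beta$. Independently, draw a Poisson process $\Pi_f$ on $\{\beta<|x|\le\alpha\}$ that is nonempty with probability $\pi$ and has intensity proportional to $\rho$. This intensity lies between $\rho$ and $2\rho$.

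Let $a_f$ be a uniformly chosen point of $\Pi_f$, or $b_f$ if there is none. Then $a_f$ has law $\rho$, and
$$a_F=b-b'+x,\qquad b'_f=b_f\mathbb 1\{\Pi_f\ne\emptyset\},\qquad x_f=a_f\mathbb 1\{\Pi_f\ne\emptyset\}.$$
We have $\mathbb Eb_f^2\le4T/n$ and $\mathbb E\|x\|^2\le2T$. Since $x$ is independent of $b$, inequality (6) with $Y'=Ax$ yields $I(b;Y)\le\Psi(4T)$. As $\Delta/(m\beta^2)\ge K_0$, this implies
$$\beta^2\,(I(b;Y)+1)=o(\Delta). \tag{7}$$

**Step 3: Information per octave.** Let $S_j$ be the set of keys $f$ for which $\Pi_f$ has a point in octave $j$. We claim that
$$I(S_j;Y)\le Cm\lambda_j/\nu+o(M). \tag{8}$$

Let $Z_j$ be the sum of $pA_f$ over all $f\in F$ and all points $p\in\Pi_f$ in octave $j$. For every $j\in\mathbb Z$, define $\Lambda_j$ in the same way from independent *reference* processes. These have the sign law of $P$, and constant intensity $\nu/n$ in log-magnitude on $(\log\beta+j-1,\log\beta+j]$.

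The series $W_j=\sum_{i\le j}\Lambda_i$ converges in $L^2$, and $W_j$ has the same law as $2W_{j-1}$. Let $G\sim\mathcal N(0,\beta^2\mathrm{Id})$ be independent of everything else. Adding independent noise cannot decrease entropy, so
$$h(W_j+G)\le h(2W_{j-1}+2G)\le h(W_{j-1}+G)+m\ln2. \tag{9}$$

Take $Y'=Ab+Z_1+\dots+Z_J+W_0+G$. Comparing intensities gives two facts:

- For $1\le i<J$, the vector $Z_i$ has the law of $\Lambda_i$ plus an independent vector, because $\lambda\ge4\nu$ on octave $i$.
- Adding a suitable independent vector to $Z_j$ gives a sum of $\lceil4\lambda_j/\nu\rceil\le5\lambda_j/\nu$ independent copies of $\Lambda_j$.

By the first fact and data processing,
$$I(S_j;Y')\le h(Z_j+W_{j-1}+G)-h(W_{j-1}+G).$$
For independent vectors, data processing also gives the submodularity inequality (cf. [13])
$$h(X_1+X_2+X_3)-h(X_2+X_3)\le h(X_1+X_3)-h(X_3).$$
Use the second fact and add the copies one at a time. By (9), each adds at most $m\ln2$, so $I(S_j;Y')\le Cm\lambda_j/\nu$.

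It remains to compare $Y'$ with $Y$. We have
$$\Big|a_f-b_f-\sum_{p\in\Pi_f}p\Big|\le\beta\,\mathbb 1\{\Pi_f\ne\emptyset\}+\alpha(|\Pi_f|-1)_+ .$$
Keys are independent and $\|A_f\|\le1$. By Lemma 1(1), the covariance of $Aa_F-Y'$ therefore has trace at most
$$C(n\pi\beta^2+n\pi^2\alpha^2+\nu\beta^2+m\beta^2)\le CM\beta^2 .$$
Since $\Psi(CM\beta^2)=o(M)$, inequality (6) proves (8).

**Step 4: From information to error.** Let $\mu=\mathbb Eb_f$ and $v=\tilde a_F-\mu\mathbf 1$. The gain over the constant estimate is
$$\begin{aligned}\|a_F-\mu\mathbf 1\|^2-\|a_F-\tilde a_F\|^2={}&\big[2\langle b-\mu\mathbf 1,v\rangle-\tfrac14\|v\|^2\big]\\&+\big[-2\langle b',v\rangle-\tfrac14\|v\|^2\big]+\big[2\langle x,v\rangle-\tfrac12\|v\|^2\big].\end{aligned}$$
By Lemma 3, rescaled by $2\beta$, and (7), the positive part of the first bracket has mean $o(\Delta)$. The second bracket is at most $4\|b'\|^2$, whose mean is at most $16\pi T=o(\Delta)$.

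For the third bracket, let $O_j=\{f:|v_f|>\gamma2^j\beta\}$. Then $\sum_j4^j\beta^2|O_j|\le2\|v\|^2/\gamma^2$. If $x_f$ lies in octave $j$, then $2x_fv_f-v_f^2/4$ is at most $4^{j+1}\beta^2$, and it is at most $4\gamma x_f^2$ when $f\notin O_j$. So the third bracket is at most
$$4\gamma\|x\|^2+\sum_{j=1}^J4^{j+1}\beta^2\Big(|S_j\cap O_j|-\frac{\gamma^2}{32}|O_j|\Big).$$

Each key lies in $S_j$ independently, with probability at most $2M/n\le\gamma^2/64$. Apply Lemma 3 to the centered indicator vector of $S_j$, with the indicator of $O_j$ as the function of $Y$ and with $\zeta=\gamma^2/64$. By (8) and Lemma 1(1, 2), the positive part of the sum has mean at most
$$\frac C{\gamma^2L}\sum_{j=1}^J4^j\beta^2\Big(\frac{m\lambda_j}\nu+o(M)\Big)\le\frac{Cm}{\gamma^2\omega M}\,\Delta+o(\nu\alpha^2)=o(\Delta).$$

**Step 5: Conclusion.** Remove the conditioning. The number $\mu$ is deterministic, and $\mu^2\le4T/n$. In expectation, noise keys contribute at most $\gamma T$ to $\|a'\|^2$, and exposed keys contribute $o(T)$. Head keys contribute nothing, and $\mathbb E|F^c|=o(n)$. Together with Step 4, this gives
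$$\mathbb E\big(\|a'-\mu\mathbf 1\|^2-\|\tilde a-a\|^2\big)_+\le(C\gamma+o(1))\Delta .$$
The variable $\|a'-\mu\mathbf 1\|^2$ has mean at least $D$ and variance at most $C\alpha^2T\le C\Delta^2/\nu$. Choose $\gamma$ small and then $K_0$ large. The inequalities of Markov and Chebyshev give $\|\tilde a-a\|^2\ge D-\delta\Delta$ with probability at least $1-\delta/2$.

Next use the decomposition $P=Q+(P-Q)$. With probability $1-o(1)$, at least $M/32\ge2m$ keys come from $Q$. Reveal everything except their uniform parts. Lemma 2 gives $\|\tilde a-a\|^2\ge c\omega^2M\beta^2$ with probability $1-o(1)$.

We may assume that $\delta$ is at most a small constant times $\omega^2$. Averaging the two bounds and using Lemma 1(3) then gives $\|\tilde a-a\|^2\ge c\omega^2\Delta$. □

### 5.3 Comparison of the Two Bounds

*Proof of Theorem 1.* Let $\delta=c\epsilon\omega^2$ with $c$ small. Take $K_0$ at least as large as Theorem 3 requires, and use $o(1)$ as before. Put $M=K_0(m+\log^32n)$. If $n<K_0M$, keep one counter per key. Otherwise use the SC-Sketch with accuracy $\delta$ and budget $M'=M/\delta$. Its parameters satisfy $L'\le L$ and $\nu'\ge\nu/\delta$.

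Suppose first that $n\,\mathbb P[X\ne0]\le M$. With probability $1-o(1)$, at most $M'$ volumes are nonzero. Then every sufficiently small $r$ is admissible, and (1) gives error at most $2^{-q}\|a\|^2$.

Otherwise, use the notation of Section 4.3 and let $\mu=\mathbb EX'$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\|a'\|^2\le2\Delta,\qquad\|a'-\mu\mathbf 1\|^2\le D+\delta\Delta .$$

*Case 1: $\lambda<4\nu$ above $\log\alpha$.* Put $r^2=4\Delta/\nu'$. Keys of magnitude at most $\alpha$ contribute at most $\nu'/2$ to each $N_a(r,t)$. The other keys contribute independent $[0,1]$-valued terms with total mean at most $8\nu t$, and their expected number is at most $M$. Apply Chernoff bounds to each $t\le L'$ and to this number. They show that $r$ is $M'$-admissible with probability $1-o(1)$.

Keys with $\alpha<|a_f|\le r$ add at most $4a_f^2$ each to the sum in (1). These terms are at most $4r^2=o(\Delta)$, and their total mean is at most $16\nu r^2\le64\delta\Delta$. Their sum is thus at most $65\delta\Delta$ with probability $1-o(1)$. Finally, $\delta\nu'r^2=4\delta\Delta$.

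*Case 2: $\lambda\ge4\nu$ somewhere above $\log\alpha$.* Then $\alpha=\beta$ and $\lambda(\log\beta)<4\nu$. Since $\{\lambda\ge4\nu\}$ is an interval, $\lambda<4\nu$ below $\log\beta$.

Put $r=2^{-L'}\beta$. The mean of $N_a(r,t)$ is at most $8\nu t$ for $t\le L'$, and at most $9M$ for $t=\infty$. So $r$ is again $M'$-admissible with probability $1-o(1)$. Here $r\le\alpha$ and $\delta\nu'r^2\le4^{-L'}M\beta^2=o(\Delta)$.

In both cases, Theorem 2 gives
$$\|\hat a-a\|^2\le D+C\delta\Delta+2^{-q}\|a\|^2 \tag{10}$$
with probability $1-o(1)$. By Theorem 3, with probability at least $1-\delta$,
$$D+C\delta\Delta\le(1+C\delta/\omega^2)\,\|\tilde a-a\|^2 .$$
The choice of $\delta$ completes the proof. □

*5.3.1 Pareto Volumes.* Let $\mathbb P[X>x]=x^{-p}$ for $x\ge1$, with fixed $0<p<2$. Then $\alpha=\Theta((n/\nu)^{1/p})$ and $\Delta=\Theta(\nu\alpha^2)$. Hence, for $C_p\log^3n\le m\le n/C_p$, the smallest error that $m$ counters attain with probability $0.9$ is
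$$\Theta_p\!\Big(n^{2/p}\,\big(m/\log(n/m)\big)^{1-2/p}\Big).$$
The logarithmic overhead of sparse recovery is therefore necessary even for a known Pareto prior with exact counters.

### 5.4 Analysis for Arbitrary Inputs

Admissibility remains necessary for histograms of any shape, if the competitor must tolerate perturbations. The proof uses the channel-capacity method of [16].

**Theorem 4.** *Let $C\log2n\le M\le n/C$ and $0<\gamma\le c$. Suppose that $r$ is not $M$-admissible for $a^0\in\mathbb R^n$. Let $a_f=S_fU_f+G_f$, where $S_f$ is a uniformly random entry of $a^0$, $U_f$ is uniform on $[1,2]$, and $G_f\sim\mathcal N(0,\gamma\nu r^2/n)$, all independent. Then every linear sketch with $m\le cM/\ln(1/\gamma)$ counters has error at least $c\nu r^2$ with probability at least $0.9$.*

*Proof.* If at least $M/2$ entries of $a^0$ exceed $r$ in magnitude, reveal everything except the $U_f$ with $|S_f|>r$. Lemma 2 gives error at least $cMr^2$.

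Otherwise there is an integer $t\ge1$ for which $N=N_{a^0}(r,t)$ satisfies $N\ge\nu t/2$, and either $t=1$ or $N\le M$. Indeed, if $t=1$ fails, then $N_{a^0}(r,\infty)\le M$, and any violated condition of Definition 1 provides such a $t$.

Reveal the keys with $|S_f|>2^tr$. With probability $0.99$, at least $n/2$ keys remain. For these, let $X=SU$, and let $\phi$ be $X$ clipped to $[-2r,2r]$. Then
$$Nr^2/n\le\mathbb E\phi^2\le8Nr^2/n,\qquad\mathbb EX^2\le4^t\,\mathbb E\phi^2 .$$
Put $\phi_1=\phi\mathbb 1\{|S|\le r\}$. The randomness of $U$ gives $\operatorname{Var}\phi\ge\mathbb E\phi_1^2/28$. Since $|S|>r$ has probability at most $1/4$, we also have $(\mathbb E\phi)^2\le2\mathbb E\phi_1^2+\frac12\mathbb E\phi^2$. Together, these give $\operatorname{Var}\phi\ge c\,\mathbb E\phi^2$. By Chebyshev's inequality, $\sum_f(\phi_f-\mathbb E\phi)^2\ge cNr^2$ with probability $0.99$.

Put $\kappa=t+\ln(2+N/\nu)$. After orthonormalizing the rows, the Gaussian channel bound shows that the sketch carries information at most
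$$\frac m2\ln\Big(1+\frac{8\cdot4^tN}{\gamma\nu}\Big)\le Cm\kappa\ln(1/\gamma)$$
about $(\phi_f)_f$.

We also have $N\ln(en/N)\ge cM\kappa$. For $N\le M$, the left side is at least $cMN/\nu$, and $N/\nu\ge t/2$. For $N>M$, we have $t=1$, and the left side is at least $cM\max\{N/M,L\}\ge cM\sqrt{N/\nu}$.

Apply Lemma 3, rescaled by $4r$, with $p=N/n$. The positive part of the gain of any estimator of $(\phi_f)_f$ over the constant $\mathbb E\phi$ has mean at most $CNr^2(m\ln(1/\gamma)+1)/M$. By Markov's inequality, the error of such an estimator is at least $cNr^2$ with probability $0.95$. Clipping is 1-Lipschitz, and $\|G\|^2\le100\gamma\nu r^2$ with probability $0.99$. The triangle inequality transfers the bound to $a$. □

## 6 CONCLUSION

For independent volumes from a regular prior, the squared error of any linear sketch can be matched to within $1+\epsilon$, up to numerical precision, by one sketch that has local queries and needs no training. The cost is a constant factor in counters, plus $O(\log^3n)$. In this sense, the gap between local and global sketches observed in [6] is not inherent, even for heavy tails.

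The constants have not been optimized, and we make no claim about practical performance. Theorem 1 counts real counters rather than bits, and it does not cover discrete priors. It remains open whether it extends to continuous priors with several peaks without the perturbation of Theorem 4, and whether $O(\log n)$ counter accesses per query suffice.
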